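# LIMITS OF CURVATURE-BASED GLOBAL OPTIMALITY CONDITIONS FOR SMOOTH PROBLEMS WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar, Srisatkunarajah and Huy gave a necessary condition and a sufficient condition for global optimality, using one gradient together with diagonal bounds on the Hessian. We study how far further evaluations can narrow the gap between these conditions, when the gap is the same in every coordinate. For minimizers at a vertex of the box, closing a fraction $\varepsilon\le 1/2$ of the gap takes $\exp(\Theta(n\varepsilon^2\ln(1/\varepsilon)))$ evaluation points, up to a polynomial factor. Hence polynomially many points close a fraction of order $n^{-1/2}$ and no more. For convex functions with bounded diagonal Hessian entries on $\{-1,1\}^n$, we determine up to a polynomial factor the deterministic cost of reducing the rounding error by a fraction $\varepsilon\le 1/5$. At $\varepsilon=n^{-1/2}$ this cost is at least $e^{\sqrt n/2}$, but it becomes polynomial with randomization or with an upper bound on the whole Hessian.

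**Keywords.** Global optimality conditions, mixed variables, quadratic underestimators, separately concave functions, oracle complexity.

**Mathematics Subject Classification.** 90C26, 90C46, 90C60.

## 1. INTRODUCTION

Let $B=[-1,1]^n$ and $V=\{-1,1\}^n$, and let $I,J$ partition $\{1,\dots,n\}$. We study the problem

$$(MP)\qquad \min f(x)\quad\text{s.t.}\quad x\in D:=\{x\in B\mid x_i\in\{-1,1\},\ i\in J\},$$

where $f$ is twice continuously differentiable near $B$ and satisfies

$$\nabla^2f(x)\succeq-\mathrm{Id},\qquad \partial^2f(x)/\partial x_i^2\le c_i\qquad(x\in B,\ i=1,\dots,n).\tag{1}$$

Here $c_i=0$ for $i\in J$ and $c_i\ge0$ for $i\in I$. These are the hypotheses of Jeyakumar, Srisatkunarajah and Huy [8], normalized so that the gap between their two conditions is one in each coordinate (see Remark 2.1). At a vertex $\bar x$, their necessary and sufficient conditions [8, Theorem 2.1 and Lemma 3.1] read

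$$[NC]\quad -\bar x_i(\nabla f(\bar x))_i\ge0\ \ \forall i,\qquad\qquad [SC]\quad -\bar x_i(\nabla f(\bar x))_i\ge1\ \ \forall i.$$

Say that $\bar x\in V$ has *margin* $\theta$ if $f(x)-f(\bar x)\ge\theta\|x-\bar x\|_1$ for all $x\in D$. The function $\|x-\bar x\|_1$ is affine on $B$. Applying [NC] to $f-\|\cdot-\bar x\|_1$ therefore shows that [SC] recognizes every minimizer with margin one. We ask whether a condition that may inspect $f$ at many points can recognize smaller margins.

Conditions of this type go back to Beck and Teboulle [5] for quadratic objectives. Curvature bounds have been combined with many evaluations in [6], and diagonal upper bounds in [2]. Lower bounds on the number of evaluations originate in [15]. They are known for certified Lipschitz optimization [1] and for mixed-integer convex optimization [3,10], but these results concern classes without curvature bounds. When all $c_i=0$, (1) says that $f+\frac12\|\cdot\|^2$ is convex and coordinatewise smooth. Interpolation within that class was raised as a problem in [9], where lower bounds are taken from the subclass with a bound on the whole Hessian. We shall see that this subclass gives the wrong exponent for deterministic minimization over $V$.

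We prove that the number of points needed to recognize all minimizers with margin $1-\varepsilon$, for $0<\varepsilon\le1/2$, lies between

$$(4/\varepsilon)^{n\varepsilon^2/8}\qquad\text{and}\qquad 8n^3(e/\eta)^{n\eta^2},\quad \eta=\varepsilon/(1-\varepsilon).$$

When all $c_i=0$, convex relaxation followed by rounding solves (MP) with error $n/2$. For $0<\varepsilon\le1/5$, we prove that the deterministic cost of error $(1-\varepsilon)n/2$ lies between $e^{nR(\varepsilon)}$ and $O(n^5)e^{nR(\varepsilon)}$, where

$$R(\varepsilon)=\tfrac12(1+\sqrt\varepsilon)\ln(1+\sqrt\varepsilon)+\tfrac12(1-\sqrt\varepsilon)\ln(1-\sqrt\varepsilon)=\frac\varepsilon2+O(\varepsilon^2).$$

To our knowledge these bounds are new. The main step is an interpolation lemma for the class (1). It combines the classical iteration for directional envelopes [12,14] with a barrier built from the log-sum-exp function [16].

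Section 2 contains the lower bounds. Section 3 gives the corresponding sufficient conditions and algorithms. Section 4 shows that, for small $\varepsilon$, randomization or a full Hessian bound changes the exponent for approximate minimization from order $n\varepsilon$ to order $n\varepsilon^2$.

## 2. LOWER BOUNDS

We first fix notation. The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\theta=1-\varepsilon$ throughout. Constants in $O(\cdot)$ are absolute. A function is *separately concave* if it is concave in each variable. A function $\varphi$ is *weakly convex* if $\varphi+\frac12\|\cdot\|^2$ is convex.

Let $\mathcal F$ be the class defined by (1), and let $\mathcal F_0\subseteq\mathcal F$ consist of its members that are separately concave on $B$. The two classes coincide when $I=\emptyset$. Moving one coordinate at a time to its better endpoint gives

$$\min_D f=\min_B f\qquad(f\in\mathcal F).\tag{2}$$

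For $f\in\mathcal F_0$, the same procedure *rounds* any point of $B$ to a vertex of no larger value, using $2n$ evaluations.

**Definition (Certificates).** A *certificate* for $(f,\bar x)$ is a finite set $Y\subset B$ containing $\bar x$ such that $\bar x$ minimizes over $D$ every $g\in\mathcal F$ having the same values and gradients as $f$ on $Y$. We write $\mathrm{Cert}(n,\varepsilon)$ for the least $N$ such that every pair $(f,\bar x)\in\mathcal F\times V$ with margin $1-\varepsilon$ has a certificate of at most $N$ points.

The results of [8] give $\mathrm{Cert}(n,0)=1$.

**Definition (Approximate Minimization).** An algorithm adaptively evaluates $f$ and $\nabla f$ at points of $B$, and returns one of these points. It succeeds if the returned point $x$ lies in $D$ and

$$f(x)\le\min_Df+(1-\varepsilon)n/2.\tag{3}$$

We write $\mathrm{Det}(n,\varepsilon)$ for the least number of evaluations with which a deterministic algorithm succeeds on all of $\mathcal F_0$. Other computation is not counted.

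**Remark 2.1.** The hypotheses in [8] are $\nabla^2f\succeq\mathrm{diag}(q_i)$ and $\partial^2f/\partial x_i^2\le c_i$, with arbitrary $q_i,c_i$. On $B$, the thresholds in [NC] and [SC] are then $\tilde c_i$ and $\tilde q_i$. Here $\tilde c_i=-c_i$ for $i\in J$ and $\tilde c_i=\max\{0,-c_i\}$ for $i\in I$, and similarly for $\tilde q_i$.

Suppose that $\tilde q_i-\tilde c_i$ is a positive constant, and scale $f$ to make it one. Then $f+\frac12\sum\tilde c_i(x_i^2-1)$ satisfies (1). This replacement preserves the values on $V$. On $D$ it affects only variables in which both functions are concave, so it also preserves the optimal value and all margins.

We now construct functions that vanish near prescribed points and are very negative elsewhere.

**Lemma 2.1.** *Let $y_1,\dots,y_N\in\mathbb R^n$. Let $U$ be continuous and separately concave on $\mathbb R^n$, with $U(x)\ge-\frac12\|x-y_j\|^2$ for all $x$ and $j$. For each $v\in\mathbb R^n$ and $\sigma>0$ there is a weakly convex, separately concave $g\in C^\infty(\mathbb R^n)$ that vanishes near every $y_j$ and satisfies $g(v)\le U(v)+\sigma$.*

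*Proof.* For $0<r<1$, let $Y_r$ be the union of the closed balls of radius $r$ about the $y_j$. Define

$$m_0(x)=\sup_{y\in Y_r}\left(-\tfrac12\|x-y\|^2\right),\qquad m_{k+1}(x)=\sup_{i,\ s\in\mathbb R}\frac{m_k(x+se_i)+m_k(x-se_i)}2.$$

Then $m_k\le m_{k+1}\le0$, so $G=\lim m_k$ is finite and vanishes on $Y_r$. Weak convexity is preserved by translations, averages and finite-valued suprema. Hence $G$ is weakly convex, and in particular continuous. Passing to the limit in the recursion shows that $G$ is midpoint concave in each variable. Thus $G$ is separately concave. By induction, every separately concave majorant of $m_0$ majorizes each $m_k$, and so majorizes $G$.

For $d\ge0$ we have $(d-r)_+^2\ge(1-r)d^2-r$. Indeed, the difference is $r(d-1)^2+r^2$ when $d\ge r$, and the right side is negative when $d<r$. Taking $d=\min_j\|x-y_j\|$ gives $m_0\le(1-r)U+r/2$. Therefore

$$G\le(1-r)U+r/2.$$

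Let $g$ be the convolution of $G$ with a smooth probability density supported in the ball of radius $r/2$. Then $g$ is weakly convex, separately concave and zero near each $y_j$. Since $U$ is continuous, $g(v)\le U(v)+\sigma$ when $r$ is small. □

**Lemma 2.2.** *Let $\gamma\ge1$ and $t=1-1/\gamma$. Suppose that $y_j=p_j+td_j$ for $j=1,\dots,N$, where all coordinates of all the $p_j$ lie in one interval of length $2/\gamma$. Put*

$$L(v)=\frac1\gamma\ln\sum_{j=1}^N\exp\Big(-\frac\gamma2\|v-y_j\|^2+\frac{\gamma-1}2\|d_j\|^2\Big).\tag{4}$$

*For each $v\in V$ and $\sigma>0$ there is a $C^\infty$ function $g\in\mathcal F_0$ that vanishes near every $y_j$ and satisfies $g(v)\le L(v)+\sigma$.*

*Proof.* Define affine functions

$$\ell_j(x)=(p_j-v)^T(x-v)-\tfrac12\|v-y_j\|^2+\tfrac t2\|d_j\|^2,$$

and let

$$U(x)=-\frac{\|x-v\|^2}{2\gamma}+\frac1\gamma\ln\sum_je^{\gamma\ell_j(x)}.$$

Then $U(v)=L(v)$. Using $d_j^T(x-v)\le\frac12\|d_j\|^2+\frac12\|x-v\|^2$, we obtain

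$$-\tfrac12\|x-y_j\|^2=-\tfrac12\|x-v\|^2+(y_j-v)^T(x-v)-\tfrac12\|v-y_j\|^2\le-\frac{\|x-v\|^2}{2\gamma}+\ell_j(x)\le U(x).$$

Moreover,

$$\frac{\partial^2U}{\partial x_i^2}=-\frac1\gamma+\gamma\,\mathrm{Var}\big((p_j)_i\big),$$

where $j$ is drawn with probability proportional to $e^{\gamma\ell_j(x)}$. A random variable in an interval of length $2/\gamma$ has variance at most $1/\gamma^2$. So $U$ is separately concave, and Lemma 2.1 applies. □

The first consequence is that even a linear function is hard to certify.

**Theorem 2.1.** *For every partition $I,J$ and every $0<\varepsilon<1$,*

$$\mathrm{Cert}(n,\varepsilon)\ge\max\big\{e^{n\varepsilon^2/2},\ (4/\varepsilon)^{n\varepsilon^2/8}\big\}.$$

*The bound holds for every certificate of $f_0(x)=\theta\sum_i(1-x_i)$ at $\bar x=\mathbf 1$.*

*Proof.* The pair $(f_0,\mathbf 1)$ has margin $\theta$. Let $\{y_1,\dots,y_N\}$ be a certificate, and put $\gamma=\max\{1,\frac14\ln(4/\varepsilon)\}$. We must show that $\ln N\ge\gamma n\varepsilon^2/2$.

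Apply Lemma 2.2 with $a=\theta\mathbf 1$, $d_j=y_j-a$ and $p_j=a+d_j/\gamma$. Each resulting function $f_0+g$ belongs to $\mathcal F$ and agrees with $f_0$ near the certificate. Its minimum over $D$ is therefore its value at $\mathbf 1$, which is zero. Letting $\sigma\to0$ gives

$$f_0(v)+L(v)\ge0\qquad(v\in V).\tag{5}$$

Expanding the squares in (4) yields

$$L(v)=-\tfrac12\|v-a\|^2+\frac1\gamma\ln\sum_j\exp\big(\gamma d_j^T(v-a)-\tfrac12\|d_j\|^2\big).\tag{6}$$

Let the $v_i$ be independent with $\Pr(v_i=-1)=\varepsilon/2$, so that $\mathbb Ev=a$. We claim that

$$\mathbb E\,e^{\gamma s(v_i-\theta)}\le e^{s^2/2}\qquad(|s|\le2).\tag{7}$$

For $\gamma=1$ this is Hoeffding's lemma. Otherwise $e^{4\gamma}=4/\varepsilon$. Put $\lambda=-2\gamma s$, so that $|\lambda|\le4\gamma$. Since $(e^\lambda-1-\lambda)/\lambda^2$ is increasing, the logarithm of the left side of (7) is at most

$$\frac\varepsilon2(e^\lambda-1-\lambda)\le\frac\varepsilon2\,\lambda^2\,\frac{e^{4\gamma}}{16\gamma^2}=\frac{s^2}2.$$

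This proves the claim.

The coordinates of $d_j$ have modulus at most 2, so each summand in (6) has expectation at most one. Taking expectations in (5) and using Jensen's inequality, we get

$$0\le\theta\varepsilon n-\frac n2(1-\theta^2)+\frac{\ln N}\gamma=-\frac{n\varepsilon^2}2+\frac{\ln N}\gamma.\qquad\square$$

**Example 2.1.** Let $n=10^4$ and $f_0(x)=0.9\sum_i(1-x_i)$. At $\bar x=\mathbf 1$, condition [SC] fails by ten percent. Take any $5\cdot10^{21}<e^{50}$ points of $B$, including $\bar x$. Some smooth function satisfying (1) equals $f_0$ near all these points and does not have $\bar x$ as a global minimizer.

For approximate minimization, a different splitting of the $y_j$ gives the exact exponent.

**Theorem 2.2.** *For $0<\varepsilon<1$ we have $\mathrm{Det}(n,\varepsilon)\ge e^{n\varepsilon/2}$. If $\varepsilon\le1/5$, then $\mathrm{Det}(n,\varepsilon)\ge e^{nR(\varepsilon)}$.*

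*Proof.* Run a successful algorithm on $f\equiv0$, and let $y_1,\dots,y_N$ be its evaluation points. On any function $g$ from Lemma 2.2 it runs identically and returns a point of value zero. Hence, for any splitting allowed in that lemma,

$$L(v)\ge-\theta n/2\qquad(v\in V).\tag{8}$$

Let $v$ be uniform on $V$. First take $\gamma=1$, $p_j=y_j$ and $d_j=0$. For real $y$,

$$\mathbb E\,e^{-(v_i-y)^2/2}=e^{-(1+y^2)/2}\cosh y\le e^{-1/2}.$$

Thus $\mathbb EL(v)\le\ln N-n/2$, and (8) gives the first bound.

Now let $\varepsilon\le1/5$, $\tau=\sqrt\varepsilon$ and $\gamma=\operatorname{artanh}(\tau)/\tau$. Then

$$1<\gamma=\sum_{k\ge0}\frac{\varepsilon^k}{2k+1}\le1+\frac1{15}+\frac1{100}<1.08,$$

and so $\cosh\gamma<1.643<\sqrt e$. Let $p_j$ be the projection of $y_j$ onto $[-1/\gamma,1/\gamma]^n$, and let $d_j=(y_j-p_j)/t$. Define

$$\Psi(y)=\frac{\ln\cosh\gamma y}\gamma-\frac{y^2}2,\qquad\Lambda(y)=\Psi(y)+\frac{(|y|-1/\gamma)_+^2}{2t}.$$

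The $j$th summand in (4) has expectation $\prod_i\exp\big(\gamma\Lambda((y_j)_i)-\gamma/2\big)$.

We show that $\Lambda\le\Psi(\tau)$ on $[-1,1]$. Both $\Psi$ and $\Lambda$ are even. The derivative $\Psi'(y)=\tanh\gamma y-y$ is positive on $(0,\tau)$ and negative beyond $\tau$, so $\Psi\le\Psi(\tau)$. This settles $|y|\le1/\gamma$. On $(1/\gamma,1)$ we have $\Lambda''\ge1/t-1>0$. By convexity it remains only to check $y=1$, where

$$\Lambda(1)=\frac{\ln\cosh\gamma-1/2}\gamma<0=\Psi(0)\le\Psi(\tau).$$

Jensen's inequality now gives $\mathbb EL(v)\le\gamma^{-1}\ln N+n(\Psi(\tau)-\frac12)$. Together with (8), this yields

$$\ln N\ge\gamma n\big(\tfrac12\tau^2-\Psi(\tau)\big)=n\big(\tau\operatorname{artanh}\tau+\tfrac12\ln(1-\tau^2)\big)=nR(\varepsilon).\qquad\square$$

**Remark 2.2.** The functions compared in these proofs agree on neighbourhoods of the evaluation points. Both theorems therefore remain true if each evaluation supplies derivatives of all orders.

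## 3. FAMILIES OF UNDERESTIMATORS AND SUFFICIENT CONDITIONS

In this section the single quadratic underestimator of [8] is replaced by a family of them, with centres chosen by standard random covering arguments.

**Lemma 3.1.** *Let $\bar x\in V$, $0<\varepsilon\le1/2$ and $\eta=\varepsilon/\theta$. There is a set $Z\subset B$ containing $\bar x$, with $|Z|\le8n^3(e/\eta)^{n\eta^2}$, such that*

$$\min_{z\in Z}\tfrac12\|x-z\|^2\le\theta\|x-\bar x\|_1\qquad(x\in B).\tag{9}$$

*Proof.* Use the coordinates $u_i=(1-\bar x_ix_i)/2\in[0,1]$, and put $s=\sum u_i$. We need a centre $w\in[0,1]^n$ with $\|u-w\|^2\le\theta s$. Let $A=\{i\mid u_i>\theta\}$ and $k=|A|$.

**Case 1.** $s\ge\varepsilon n$. For $w=\varepsilon\mathbf 1$ we have $\|u-w\|^2\le s-2\varepsilon s+\varepsilon^2n\le\theta s$.

**Case 2.** $k=0$. Take $w=0$, which corresponds to $\bar x$.

**Case 3.** $s<\varepsilon n$ and $k\ge1$. Then $k<\eta n$. Put $j=\lceil\eta k\rceil\le k$, and let $w$ be the indicator vector of any $j$-element set $T\subseteq A$. The quantity $\theta u_i-(u_i-w_i)^2$ is nonnegative outside $A$, at least $-\varepsilon$ on $A\setminus T$, and at least $\theta^2-\varepsilon^2=\theta-\varepsilon$ on $T$. Its sum is at least $j\theta-\varepsilon k\ge0$.

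It remains to find, for each $1\le k<\eta n$, a small family of $j$-sets such that every $k$-set contains one of them. A random $j$-set lies in a given $k$-set with probability

$$p=\binom kj\Big/\binom nj\ge\Big(\frac k{en}\Big)^j.$$

Since $2^ne^{-n}<1$, a union bound shows that some family of $\lceil n/p\rceil$ sets works. As $k\ln(en/k)$ increases on $(0,n]$,

$$1/p\le en\,(en/k)^{\eta k}\le en\,(e/\eta)^{n\eta^2}.$$

Summing over $k$ and adding the centres of Cases 1 and 2 proves the bound. □

**Theorem 3.1.** *Let $f\in\mathcal F$, $\bar x\in V$ and $0<\varepsilon\le1/2$. Let $Z\subset B$ be a finite set containing $\bar x$ and satisfying (9). Consider the condition*

$$[SC_Z]\qquad\min_{x\in B}\Big\{f(x)-f(\bar x)-\theta\|x-\bar x\|_1+\tfrac12\|x-z\|^2\Big\}\ge0\quad\text{for all }z\in Z.$$

*Each of these minimization problems is convex. If $[SC_Z]$ holds, then $\bar x$ is a global minimizer of (MP) and has a certificate of at most $|Z|$ points. If $\bar x$ has margin $\theta$, then $[SC_Z]$ holds. In particular,*

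$$\mathrm{Cert}(n,\varepsilon)\le8n^3(e/\eta)^{n\eta^2},\qquad\eta=\varepsilon/(1-\varepsilon).$$

*Proof.* Denote the function in braces by $\Phi_z^f$. It is convex by (1). If $\bar x$ has margin $\theta$, then (2), applied to $f-\theta\|\cdot-\bar x\|_1$, gives $[SC_Z]$.

Suppose that $[SC_Z]$ holds, and let $y_z$ minimize $\Phi_z^f$ over $B$. For $z=\bar x$ we may take $y_z=\bar x$, since $\Phi^f_{\bar x}(\bar x)=0$. Let $g\in\mathcal F$ have the same values and gradients as $f$ at all the $y_z$. Then $\Phi_z^g$ is convex and has the same value and gradient at $y_z$ as $\Phi_z^f$. So $y_z$ also minimizes $\Phi_z^g$, and $\Phi_z^g\ge0$ on $B$. By (9),

$$g(x)-g(\bar x)\ge\max_{z\in Z}\big\{\theta\|x-\bar x\|_1-\tfrac12\|x-z\|^2\big\}\ge0\qquad(x\in B).$$

Thus the $y_z$ form a certificate. Lemma 3.1 gives the last assertion. □

**Corollary 3.1.** *Let $0<\varepsilon_n\le1/2$. Then $\mathrm{Cert}(n,\varepsilon_n)$ is bounded by a polynomial in $n$ if and only if $\varepsilon_n=O(n^{-1/2})$.*

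*Proof.* The functions $s^2\ln(e/s)$ and $s^2\ln(4/s)$ increase on $(0,1]$. If $K_n=\sqrt n\,\varepsilon_n$ is bounded, Theorem 3.1 gives $\ln\mathrm{Cert}=O(\ln n)$, with a constant depending on the bound. On the other hand, Theorem 2.1 gives

$$\ln\mathrm{Cert}(n,\varepsilon_n)\ge\tfrac1{32}\min\{K_n^2,\sqrt n\}\ln n.$$

This excludes a polynomial bound when $K_n$ is unbounded. □

**Example 3.1.** Let $\varepsilon=1/(1+\sqrt n)$. Then $j=1$ throughout Case 3 of Lemma 3.1. We may take $Z$ to consist of $\bar x$, its $n$ neighbouring vertices, and $(1-2\varepsilon)\bar x$. Thus $n+2$ convex problems recognize every minimizer with margin $1-1/(1+\sqrt n)$. By Corollary 3.1, polynomially many evaluation points can improve this $\varepsilon$ by at most a constant factor.

For algorithms we use the centerpoint method (see [4]). The centerpoint theorem [13] states that a nonempty finite set $P\subset\mathbb R^n$ has a point $y\in\operatorname{conv}P$ such that every closed halfspace containing $y$ contains at least $|P|/(n+1)$ points of $P$.

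**Lemma 3.2.** *Let $\Phi$ be convex and differentiable on $B$, and let $P\subset B$ with $1\le|P|\le2^n$. Then $O(n^2)$ evaluations suffice to find $y\in B$ with $\Phi(y)\le\min_P\Phi$.*

*Proof.* Evaluate at a centerpoint $y$ of the remaining points, and discard those $x$ with $\nabla\Phi(y)^T(x-y)\ge0$. Each discarded point satisfies $\Phi(x)\ge\Phi(y)$. Each step removes a fraction at least $1/(n+1)$, so nothing remains after $O(n^2)$ steps. Return the best evaluated point. □

**Theorem 3.2.** *For $0<\varepsilon<1$ we have $\mathrm{Det}(n,\varepsilon)=O(n^5e^{nR(\varepsilon)})$.*

*Proof.* Put $\tau=\sqrt\varepsilon$, $\delta=(1-\tau)/2$ and $k=\lfloor\delta n\rfloor$. Let $H$ be the binary entropy function with natural logarithms, so that $R(\varepsilon)=\ln2-H(\delta)$. Subadditivity of $H$ and the bound $H(s)\le s\ln(e/s)$ give $nH(k/n)\ge nH(\delta)-\ln(en)$. Hence, for fixed $v\in V$ and uniform $z\in V$,

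$$\Pr(v^Tz\ge\tau n)\ge2^{-n}\binom nk\ge\frac{2^{-n}e^{nH(k/n)}}{n+1}\ge\frac{e^{-nR(\varepsilon)}}{en(n+1)}.$$

By a union bound, there is $Z\subset V$ of size $O(n^3e^{nR(\varepsilon)})$ such that each $v\in V$ satisfies $v^Tz\ge\tau n$ for some $z\in Z$.

For each $z\in Z$, apply Lemma 3.2 to $f+\frac12\|\cdot-\tau z\|^2$ with $P=V$, obtaining $y_z$. If $v$ is an optimal vertex and $v^Tz\ge\tau n$, then

$$f(y_z)\le f(v)+\tfrac12\|v-\tau z\|^2\le f(v)+(1-\tau^2)n/2.$$

Rounding the $y_z$ with the least value of $f$ gives (3). □

**Corollary 3.2** (Coordinatewise Smooth Convex Minimization). *Let $0<\varepsilon\le1/5$ and $M>0$. Consider the $C^2$ functions $h$ that are convex on $B$ and satisfy $\partial^2h/\partial x_i^2\le M$ there for all $i$. The least number of evaluations in $B$ with which a deterministic algorithm minimizes every such $h$ over $V$ to within $(1-\varepsilon)Mn/2$ lies between $e^{nR(\varepsilon)}$ and $O(n^5e^{nR(\varepsilon)})$.*

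*Proof.* The map $h\mapsto h/M-\frac12\|\cdot\|^2$ takes this class onto $\mathcal F_0$, and $\|\cdot\|^2$ is constant on $V$. Apply Theorems 2.2 and 3.2 with $I=\emptyset$. □

**Remark 3.1.** We have not determined the exact exponent in Corollary 3.2 for $\varepsilon>1/5$. The exponents in Theorems 2.1 and 3.1 have the same order, but their ratio tends to 8 as $\varepsilon\to0$.

## 4. RANDOMIZATION AND FULL HESSIAN BOUNDS

We finally show that Theorem 2.2 depends both on determinism and on the fact that only the diagonal of the Hessian is bounded above.

Let $\mathrm{Rand}(n,\varepsilon)$ be the analogue of $\mathrm{Det}(n,\varepsilon)$ for randomized algorithms that succeed with probability at least $2/3$ on each $f\in\mathcal F_0$. Let $\mathrm{Det}_1(n,\varepsilon)$ be the deterministic cost on the subclass

$$\mathcal F_1=\{f\in\mathcal F_0\mid\nabla^2f\preceq0\text{ on }B\}.$$

The proof below samples sign vectors that are slightly correlated with an optimal one, an idea used for norm maximization in [7,11].

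**Theorem 4.1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/128$, both $\mathrm{Rand}(n,\varepsilon)$ and $\mathrm{Det}_1(n,\varepsilon)$ lie between $\frac23e^{n\varepsilon^2/8}$ and $Cn^4e^{Cn\varepsilon^2}$.*

*Proof.* **Lower bound.** Since $(1-\varepsilon/2)^2>\theta$, there is a $C^2$ function $\psi$ that vanishes on $(-\infty,\varepsilon n/2]$ and satisfies $0\le\psi''\le1/n$ and $\psi(n)>\theta n/2$. For $v\in V$, the function $f_v(x)=-\psi(v^Tx)$ lies in $\mathcal F_1$.

Success on $f_v$ requires an evaluation at a point with $v^Tx>\varepsilon n/2$. Until then, the algorithm runs as it does on the zero function. Fix its random bits and take $v$ uniform. By Hoeffding's inequality, each point of the run on the zero function satisfies $v^Tx>\varepsilon n/2$ with probability at most $e^{-n\varepsilon^2/8}$. Hence an algorithm with $N$ evaluations must have $Ne^{-n\varepsilon^2/8}\ge2/3$.

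**A common step for the upper bounds.** Increasing $\varepsilon$ if necessary, we may assume that $\varepsilon\ge1/(128\sqrt n)$. This affects only $C$. Put $\tau=64\varepsilon\le1/2$, $f^*=\min_Vf$ and $h=f+\frac12\|\cdot\|^2$.

Lemma 3.2 with $P=V$ finds $a\in B$ with $h(a)\le f^*+n/2$. If $\|a\|^2\ge n/4$, rounding $a$ gives (3). Otherwise, put $\delta_i=1-|a_i|$. Since $a_i^2+\delta_i^2\ge1/2$, we have $\sum\delta_i^2\ge n/4$. Let $\Delta=\frac14\mathrm{diag}(\delta_i)$ and

$$w(v,z)=\frac{a+v}2+\Delta(z-\tau v)\qquad(v,z\in V).$$

These points lie in $B$, because $|w_i|\le1-\delta_i/2+\delta_i(1+\tau)/4\le1$. For a given $z$, apply Lemma 3.2 to $f+\frac12\|\cdot-\Delta z\|^2$ with $P=\{w(v,z)\mid v\in V\}$, obtaining $y_z$.

Fix an optimal vertex $v$, and put $p=(a+v)/2$. Then

$$0\le f(y_z)-f^*\le X(z):=f(w(v,z))-f^*+\tfrac12\|p-\tau\Delta v\|^2.$$

Convexity gives $h(p)\le f^*+n/2$, and $p_iv_i\ge\delta_i/2$ for every $i$. Consequently, whenever $z$ is random and $\mathbb Ef(w(v,z))\le f(p)$,

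$$\mathbb EX\le\frac n2-\tau p^T\Delta v+\frac{\tau^2}2\|\Delta v\|^2\le\frac n2-\Big(\frac\tau8-\frac{\tau^2}{32}\Big)\sum_i\delta_i^2\le(1-2\varepsilon)\frac n2.\tag{10}$$

It suffices to try some $z$ with $X(z)\le\theta n/2$, and then to round the best $y_z$ found.

For $u\in V$, let $\mu_u$ be the product distribution on $V$ with mean $\tau u$. Its density with respect to the uniform distribution $\mu$ has second moment $(1+\tau^2)^n$. By the Cauchy–Schwarz inequality,

$$\mu(S)\ge e^{-n\tau^2}\mu_u(S)^2\qquad(S\subseteq V).\tag{11}$$

**Randomized algorithms on $\mathcal F_0$.** Under $\mu_v$, the point $w(v,z)$ has independent coordinates and mean $p$. Separate concavity gives $\mathbb Ef(w(v,z))\le f(p)$, so (10) holds. By Markov's inequality, $\mu_v(X\le\theta n/2)\ge\varepsilon$. By (11), among $\lceil2\varepsilon^{-2}e^{n\tau^2}\rceil$ uniform samples there is a suitable $z$ with probability at least $2/3$. As $\varepsilon^{-2}=O(n)$, the total cost is $O(n^3e^{n\tau^2})$.

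**Deterministic algorithms on $\mathcal F_1$.** We first find a small set $Z\subset V$ with $\tau B\subseteq\operatorname{conv}Z$. Given $b\ne0$, choose $u\in V$ with $b^Tu=\|b\|_1$. Under $\mu_u$, the variable $\xi=b^Tz-\tau\|b\|_1$ has mean zero. Each $z_i$ has kurtosis $(1+3\tau^2)/(1-\tau^2)\le3$, so $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. The Hölder and Cauchy–Schwarz inequalities give

$$\tfrac13\mathbb E\xi^2\le(\mathbb E|\xi|)^2=4(\mathbb E\xi_+)^2\le4\,\mathbb E\xi^2\,\mu_u(\xi\ge0).$$

By (11), the set $\{z\in V\mid b^Tz\ge\tau\|b\|_1\}$ has uniform measure at least $e^{-n\tau^2}/144$. Halfspaces cut out only $2^{O(n^2)}$ subsets of $V$ (see [13]). By a union bound, some $Z$ of size $O(n^2e^{n\tau^2})$ meets these sets for all $b$. Comparing support functions gives $\tau B\subseteq\operatorname{conv}Z$.

Thus some distribution on $Z$ has mean $\tau v$. As $f$ is now concave, (10) holds for this distribution, and some $z\in Z$ is suitable. Trying all of $Z$ costs $O(n^4e^{n\tau^2})$ evaluations. □

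**Corollary 4.1.** *For $n\ge128^2$ and $\varepsilon=n^{-1/2}$,*

$$\mathrm{Det}(n,\varepsilon)\ge e^{\sqrt n/2},\qquad\mathrm{Rand}(n,\varepsilon)=O(n^4),\qquad\mathrm{Det}_1(n,\varepsilon)=O(n^4).$$

*Proof.* Combine Theorems 2.2 and 4.1. □
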